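# On the Exact Cost of Coarsening the Filtration in Sequential Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Many composite null hypotheses admit powerful e-processes, but admit useful test supermartingales only after the filtration is coarsened. Ramdas, Grünwald, Vovk and Shafer asked how these two routes compare. We show that the comparison is a problem of causal lossy compression. The evidence lost by a supermartingale is the distortion with which it reconstructs the log-evidence, plus the information disclosed by its earlier reports. We prove an inner bound of this form for every null. We also prove an outer bound, over all randomized coarsenings, for a class of nulls that governs black-box conversions. When the log-evidence is a light-tailed random walk with positive drift and step variance $\sigma^2$, the bounds give the optimal expected regret with its constant: $\omega(6\sigma^2t)^{1/3}$, where $-\omega=-2.338\ldots$ is the first zero of the Airy function. We further show that universal inference can be converted at logarithmic cost, and that some power-one e-processes cannot be converted at all.

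## 1. Introduction

Testing by betting measures evidence through a test supermartingale or, more generally, an e-process. For nulls such as exchangeability and log-concavity, test supermartingales in the data filtration are powerless, although powerful e-processes exist (Ramdas et al., 2022; Gangrade et al., 2023). Supermartingales can reappear when part of the past is hidden, as in conformal testing (Vovk, 2021). Ramdas et al. (2023, Section 8.2.2) ask when such coarsening is useful, and how its power compares with that of e-processes in the original filtration.

One direction is understood: evidence from a coarse filtration can be lifted to the data filtration at a logarithmic cost (Choe and Ramdas, 2026). In the other direction, the closest results concern i.i.d. problems. There, supermartingales that bet on blocks attain the optimal exponential growth rate (Ram and Ramdas, 2026), and a supermartingale sampled at sparse times suffices for power-one testing (Ramdas, 2026). These results leave an unspecified $o(t)$ loss and do not cover dependent nulls. Corenflos (2026) studies a different second-order question, the regret of e-processes against fixed-horizon benchmarks.

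Our approach comes from video compression. Salehkalaibar et al. (2025) compare three realism constraints. The first treats frames separately. The second imposes the joint law of the whole source, and suffers from *error permanence* (Salehkalaibar et al., 2023). The third, which they call *self-adaptive* (SA), constrains the present frame jointly with the previous *reconstructions*.

Sequential testing has the same three levels: separate e-values, supermartingales given the past data, and supermartingales given their own past reports. We treat the reports as lossy reconstructions of the evidence, and control the present evidence jointly with them. This gives the following results.

- *A rate-distortion description of regret.* A causal reconstruction with distortion $D_t$ and cumulative rate $R_t$ yields a supermartingale with regret about $D_t+R_t$, for any null. For the *tight* problems of Section 2, every supermartingale yields such a reconstruction, up to lower-order terms and a sublinear time shift.
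- *A sharp cube-root law.* For random-walk evidence, regret $(\omega+o(1))(6\sigma^2t)^{1/3}$ is always attainable. In tight problems no coarsening improves the constant.
- *Two extreme regimes.* Universal inference can be converted with logarithmic regret. For testing an expected mistake bound, an e-process has power one while every supermartingale has trivial worst-case power.

Several ingredients have precedents. Causal rate-distortion theory goes back to Gorbunov and Pinsker (1973). Martingales relative to their own history appear in algorithmic randomness (Hitchcock and Lutz, 2006). Our decoys resemble hidden exploration (Kremer et al., 2014). Related cube-root balances and the squared Airy density occur in Fang and Zeitouni (2010) and Ferrari and Spohn (2005).

## 2. System Model

The observations $X_1,X_2,\ldots$ take values in a standard Borel space, and $X^t=(X_1,\ldots,X_t)$. The null $\mathcal P$ is any set of laws for the sequence, and $Q$ is an alternative. A process is *causal* if its value at time $t$ is a measurable function of $(X^t,U)$, where $U$ is an independent random seed. Logarithms are natural, and $\mathbb E[Y;A]$ means $\mathbb E[Y\mathbf 1_A]$.

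The benchmark is a real-valued *log-evidence* process $L_t=L_t(X^t)$, integrable under $Q$, with $L_0=0$ and
$$\mathbb E_P\,e^{L_t}\le 1\qquad\text{for all }P\in\mathcal P,\ t\ge1.\tag{1}$$
An e-process satisfies (1) at all stopping times, so the logarithm of any positive e-process is a benchmark.

**Definition 2.1 (SA supermartingale).** A causal process $M_t\ge0$ with $M_0=1$ is an *SA supermartingale* if
$$\mathbb E_P[M_t\mid M^{t-1}]\le M_{t-1}\qquad\text{for all }P\in\mathcal P,\ t\ge1.$$
Its regret is $\Delta_t=\mathbb E_Q[L_t-\log M_t]$. The *operational region* is the set of all such regret sequences.

By the tower property, a test supermartingale in any coarsened, possibly randomized, filtration is an SA supermartingale. Lower bounds for this class therefore cover every coarsening.

The converse needs a null that tolerates any data prefix with sufficiently small probability.

**Definition 2.2 (Tight problem).** The problem is *tight* if the following two conditions hold.

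**(T1)** There are a sequence $x^\circ$ with $\delta_{x^\circ}\in\mathcal P$, and measurable functions $C_t=C_t(x^t)$ with $0=C_0\le C_1\le\cdots$. For every $t$ and $x^t$, some $P\in\mathcal P$ gives $X^t$ the law
$$e^{-C_t}\delta_{x^t}+(1-e^{-C_t})\,\delta_{(x^\circ)^t}.$$

**(T2)** For some $c\ge1$, we have $\mathbb E_Q[L_t^2+C_t^2]\le ct^2$. Moreover, for all large $n$, with $Q$-probability at least $1-n^{-2}$, all $0\le s\le t\le n$ satisfy
$$C_t\le cn,\qquad C_t\le L_t+c\log n,\qquad L_t-L_s\ge \frac{t-s}{c}-c\log n.$$

Conditions (1) and (T1) force $L_t\le C_t$. Thus (T2) says that the benchmark grows steadily and is nearly as large as any e-value can be.

Our main source model is *random-walk evidence*. Under $Q$ the observations are i.i.d., and
$$L_t=\xi_1+\cdots+\xi_t,\qquad \xi_i=\xi(X_i).\tag{2}$$
The increments have mean $\mu>0$, variance $\sigma^2>0$, and a moment generating function that is finite near zero.

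## 3. Regret Regions

We approximate the operational region by one that involves only the alternative and the benchmark.

**Definition 3.1 (Information region).** A *reconstruction* is a causal process $Z_t$ with standard Borel values, together with real estimates $\hat L_t=\eta_t(Z^t)$. Let $\mathcal O_t$ be the event that $\hat L_s>L_s$ for some $s\le t$. Define
$$d_t=\begin{cases}L_t-\hat L_t&\text{outside }\mathcal O_t,\\ L_t^+&\text{on }\mathcal O_t,\end{cases}\qquad D_t=\mathbb E_Q\,d_t,\qquad R_t=I_Q(X^t;Z^t).$$
The *information region* is the set of sequences $(D_t,R_t)$ obtained in this way.

The distortion is one-sided: overstating the evidence once forfeits all of it.

**Theorem 3.2.**

*(Inner bound.)* For any null and any reconstruction, there is an SA supermartingale such that, for all $t\ge1$,
$$\Delta_t\le D_t+R_t+O\!\left(\sqrt{R_t+\log(t+1)}\,\log(t+1)\right)+\frac{\mathbb E_QL_t^+}{t+1}.\tag{3}$$
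The implied constant is absolute.

*(Outer bound.)* Suppose that the problem is tight, and let $M$ be an SA supermartingale. For large $n$, put $g=\lceil n^{4/5}\rceil$ and $\bar\Delta=\max_{t\le n}\Delta_t^+$. There is a reconstruction such that
$$D_t+R_{t-g}\le\Delta_t+O\!\left(\frac{\bar\Delta}{\log n}+\log^3n\right),\qquad g\le t\le n-g.\tag{4}$$
The implied constant does not depend on $M$ or $n$.

*Proof.* See Appendix A. ∎

Each bound rests on one lemma. For a law $r$ on sequences, let $r_t$ denote the marginal of the first $t$ coordinates. The first lemma turns a self-adaptive constraint, on the present payoff jointly with the previous reconstructions, into a supermartingale.

**Lemma 3.3 (Decoys).** Let $Y_t$ be causal, and let $G_t=G_t(Y^t)\in[0,\infty)$. Suppose that one probability law $r$ satisfies
$$\mathbb E_P[G_t;\,Y^{t-1}\in A]\le r_{t-1}(A)\qquad\text{for all }P\in\mathcal P,\ t,\ A.\tag{5}$$
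Then there are an SA supermartingale $M$ and a pair of random integers $(K,T)$ independent of $(X,Y)$, with $\mathbb EK=2$ and $\Pr(T>t)\le1/(t+1)$, such that
$$M_t\ge2^{-K}\left(1+\mathbf 1\{t\ge T\}\frac{G_t}{t(t+1)}\right).\tag{6}$$

For the second lemma, take a causal process $Z$ and a law $r$ on its sequences. Let $\nu_x$ be the law of $Z$ given $X=x$. Let $\Lambda_t$ be the density, with respect to $\nu_{x,t}$, of the absolutely continuous part of $r_t$. We choose it jointly measurable and evaluate it at $(X^t,Z^t)$. Put $\Lambda_0=1$, $\imath_t=-\log\Lambda_t$ and $\imath_t^*=\max_{0\le s\le t}\imath_s$.

**Lemma 3.4 (Permanence of disclosure).** Assume (T1), and let $M$ be an SA supermartingale. There is a law $r$ such that, with $Z=M$,
$$\mathbb E[M_t\mid X=x,M^s]\le M_s+(t-s)\,e^{C_t-\imath_s}\qquad\text{for all }x\text{ and }s<t.\tag{7}$$

Information disclosed by time $s$ is thus deducted from every later gain. This is the form that error permanence takes here. An imprecise report can be corrected later, but a disclosure cannot be withdrawn.

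## 4. Regret Analysis for Random-Walk Evidence

Let $-\omega$ be the largest zero of the Airy function $\mathrm{Ai}$, and put $\kappa=(6\sigma^2)^{1/3}$.

**Theorem 4.1.** For random-walk evidence and any null satisfying (1), some SA supermartingale has
$$\limsup_{t\to\infty}\frac{\Delta_t}{t^{1/3}}\le\omega\kappa\approx4.249\,\sigma^{2/3}.$$
If the problem is tight, every SA supermartingale has
$$\limsup_{t\to\infty}\frac{\Delta_t}{t^{1/3}}\ge\omega\kappa.$$

*Proof.* See Appendix B. ∎

### 4.1. Origin of the Constant

Suppose that the error $L_t-\hat L_t$ has the law of $\ell N$, where $N$ has density $\psi^2$ on $(0,\infty)$. The distortion is $\ell\int y\psi^2$. Maintaining this error law costs about $2\sigma^2\ell^{-2}\int\psi'^2$ nats per step. With $\ell=\kappa t^{1/3}$, distortion and accumulated rate add up to
$$\kappa t^{1/3}\int_0^\infty(\psi'^2+y\psi^2)\,dy.$$
The least value of the integral is $\omega$. The drift and the higher moments of the increments do not enter.

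### 4.2. Optimality among Black-Box Conversions

Let $X_t\in\mathbb R$ and $L_t=X_1+\cdots+X_t$. Let $\mathcal P_{\max}$ contain every law under which $e^{L_t}$ is an e-process. Appendix C shows that this problem is tight for every alternative of the form (2).

A rule that converts all positive e-processes into supermartingales, using only their reported values, must be valid for $\mathcal P_{\max}$. Theorem 4.1 therefore gives the optimal regret of such a rule, even one that knows $Q$.

Randomization is necessary. Under (T1), every non-randomized SA supermartingale is bounded on each data sequence (Remark A.1). In particular, non-randomized betting on blocks cannot diverge in these problems.

## 5. Examples

### 5.1. Testing a Concentration Guarantee

Write $\Sigma_t=X_1+\cdots+X_t$. Consider the null
$$\mathbb E_P\,e^{\lambda\Sigma_t}\le e^{\lambda^2t/2}\qquad\text{for all }\lambda\ge0,\ t\ge1,\tag{8}$$
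which places no assumption on conditional laws. Let $Q$ be i.i.d. $\mathcal N(\theta,1)$ with $\theta>0$, and take $L_t=\theta\Sigma_t-\theta^2t/2$.

Since i.i.d. $\mathcal N(0,1)$ belongs to the null, no e-value has expected logarithm above $\theta^2t/2$. The time mixture $\sum_{s\le t}e^{L_s}/(s(s+1))$, of the kind used by Ram and Ramdas (2026), is an e-process within $2\log(t+1)$ of this value. The problem is tight by Appendix C, so Theorem 4.1 gives the following.

**Corollary 5.1.** Over all test supermartingales for (8), in all coarsened and randomized filtrations,
$$\min_M\ \limsup_{t\to\infty}\ \frac{\theta^2t/2-\mathbb E_Q\log M_t}{t^{1/3}}=\omega(6\theta^2)^{1/3}.$$

### 5.2. Universal Inference

Universal inference (Wasserman et al., 2020) produces finite e-processes satisfying $E_t\le q(X^t)/p(X^t)$, $P$-almost surely, for every $P\in\mathcal P$. Here $p$ denotes the densities of $P$, and $q$ those of a fixed sequential forecaster.

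**Corollary 5.2.** For every such e-process, some SA supermartingale satisfies
$$\log M_t\ge\log E_t-2\log(t+1)-K\log2\qquad\text{for all }t\ge T,$$
on every data sequence, with $(K,T)$ as in Lemma 3.3.

*Proof.* Condition (5) holds with $Y=X$, $G_t=E_t$, and $r$ the law of the forecaster. ∎

In particular, the log-concavity e-process of Gangrade et al. (2023) is matched by a test supermartingale up to logarithmic regret.

### 5.3. Testing a Mistake Bound

Let $X_t\in\{0,1\}$ record a learner's mistakes, and let the null be $\mathbb E_P\sum_tX_t\le1$. The count $\Sigma_t$ is an e-process, and it diverges whenever there are infinitely many mistakes.

**Theorem 5.3.** For every SA supermartingale and every $\epsilon>0$, there is a sequence $x$ with infinitely many ones such that
$$\Pr(\exists t:\ M_t\ge1/\alpha\mid X=x)\le(1+\epsilon)\alpha\qquad\text{for all }\alpha\in(0,1).$$

*Proof.* See Appendix C. ∎

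The sufficiency of supermartingales for power-one testing therefore does not extend from i.i.d. problems to general ones.

## 6. Conclusions

Conditioning on previous reports makes the choice of filtration a causal compression problem. For tight problems with random-walk evidence, its solution determines the optimal regret, including the constant. The upper bounds hold for every null. The lower bounds use (T1), so they do not determine the second-order cost for i.i.d. nulls, which can be smaller. As with other coarsened methods, optional stopping applies to rules based on the reported values.

## Impact Statement

This work is theoretical. The constructions depend on a hidden random seed, and selecting that seed after seeing the data would invalidate them.

## Appendix A. Operational Regret Region

We use two standard properties of likelihood ratios. Given $X=x$, the process $\Lambda_t$ is a nonnegative supermartingale in the filtration of $Z$, and
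$$\mathbb E[\Lambda_t;\,Z^t\in A\mid X=x]\le r_t(A).\tag{9}$$

We also need a law $\pi$ on nondecreasing integer sequences that start from zero. Its increments are independent, and the increment at time $s\ge1$ equals $j\ge0$ with probability $(1-(s+1)^{-2})(s+1)^{-2j}$. Since $\prod_{s\ge1}(1-(s+1)^{-2})=1/2$,
$$\pi_t(\beta^t)\ge\tfrac12(t+1)^{-2\beta_t}.\tag{10}$$

### A.1. Proof of Lemma 3.3

*Construction.* Put
$$S_t(y)=1+\sum_{s\le t}\frac{G_s(y^s)}{s(s+1)}.$$
We run *lines* $j=1,2,\ldots$. Line $j$ has three private variables: a fair coin, a sequence $Y^{(j)}\sim r$, and a uniform $U_j\in(0,1)$. All of these are mutually independent, and independent of $(X,Y)$. The coin selects one of two types.

- A *real* line displays $Y$ and stays alive forever.
- A *decoy* displays $Y^{(j)}$. It is alive at time $t$ when $U_j\le1/((t+1)S_t(Y^{(j)}))$.

The threshold decreases in $t$, so a dead line stays dead. Let $W_t^j$ be $S_t$ evaluated on the display if line $j$ is alive at time $t$, and zero otherwise. Let $J_t$ be the first line alive at time $t$, and define
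$$M_t=2^{-J_t}(1+W_t^{J_t}).$$
Then $M$ is causal and $M_0=1$.

*One line.* For a decoy, $\mathbb E[W_t^j\mid Y^{(j)}]=1/(t+1)$. Its expected increment on the event that its first $t-1$ displayed symbols lie in $A$ is therefore $-r_{t-1}(A)/(t(t+1))$. For a real line, (5) bounds the same quantity by $r_{t-1}(A)/(t(t+1))$. A line already dead has zero increment. Averaging over the coin gives
$$\mathbb E_P[W_t^j-W_{t-1}^j;\ \text{past display in }A,\ \text{alive at }t-1]\le0.\tag{11}$$
In particular, $\mathbb E_PW_t^j\le1$.

*Supermartingale property.* On $\{J_{t-1}=j\}$,
$$M_t-M_{t-1}=2^{-j}(W_t^j-W_{t-1}^j)+\sum_{i>j}2^{-i}(W_t^i-1)\mathbf 1\{J_t\ge i\}.$$
Integrate this identity over $\{M^{t-1}\in A,\ J_{t-1}=j\}$.

- For the first term, condition on the private variables of the lines before $j$. On this event those lines are dead decoys, so $M^{t-1}$ is a function of the past display of line $j$. The term is nonpositive by (11).
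- For the term indexed by $i$, all lines before $i$ are decoys. The event $\{M^{t-1}\in A,\ J_{t-1}=j,\ J_t\ge i\}$ is determined by their private variables, and is thus independent of $W_t^i$. The term is nonpositive because $\mathbb E_PW_t^i\le1$.

The expectations are absolutely summable over $i$ and $j$. Hence $M$ is an SA supermartingale.

*Wealth.* Let $K$ be the first real line, and let $T$ be the first time at which all earlier lines are dead. Both depend only on private variables. We have $\mathbb EK=2$ and
$$\Pr(T>t)\le\sum_{j\ge1}\frac{2^{-j}}{t+1}=\frac1{t+1}.$$
Finally, $J_t\le K$, with equality for $t\ge T$. This proves (6). ∎

### A.2. Proof of (3) (Inner Bound)

Let $r$ be the law of $Z$ under $Q$, and put $B_t=\lceil\sqrt{\imath_t^*}\,\rceil$. If $B_t<\infty$ and $\mathcal O_t$ has not occurred, set
$$Y_t=(Z_t,B_t),\qquad G_t=\tfrac12(t+1)^{-2B_t}e^{\hat L_t-B_t^2}.$$
Otherwise set $Y_t=\perp$ and $G_t=0$. The symbol $\perp$ is absorbing, so $G_t$ is a function of $Y^t$.

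*Validity.* Whenever $G_t>0$, inequality (10) gives
$$G_t\le e^{L_t}\Lambda_{t-1}\pi_{t-1}(B^{t-1}).$$
Sum over the possible values of $B^{t-1}$ and apply (9). For every $x$, this yields
$$\mathbb E[G_t;\,Y^{t-1}\in A\mid X=x]\le e^{L_t(x^t)}(r\otimes\pi)_{t-1}(A).$$
By (1), condition (5) holds with the law $r\otimes\pi$. Let $M$ be the process from Lemma 3.3.

*Regret.* Fix $t$ with $R_t<\infty$, since otherwise there is nothing to prove. Then $\mathbb E_Q\imath_t=R_t$. For $s\le t$ we have $\mathbb E_Qe^{\imath_s-\imath_t}=\mathbb E_Q[\Lambda_t/\Lambda_s]\le1$. Summing over $s$ and using Jensen's inequality gives
$$\mathbb E_Q\imath_t^*\le R_t+\log(t+1).$$
By (6), $Q$-almost surely,
$$L_t-\log M_t\le d_t+B_t^2+2(B_t+1)\log(t+1)+(K+1)\log2+L_t^+\mathbf 1\{T>t\}.$$
Take expectations, using $B_t\le\sqrt{\imath_t^*}+1$ and the independence of $T$ from the data. This proves (3). ∎

### A.3. Proof of Lemma 3.4

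Define signed measures on report histories by
$$b_t^x(A)=\mathbb E[M_t-M_{t-1};\,M^{t-1}\in A\mid X=x].$$
They are finite, because each prefix has positive probability under some null. Since $\delta_{x^\circ}\in\mathcal P$, the measures $a_t=-b_t^{x^\circ}$ are nonnegative. Their total masses telescope, so $\sum_t|a_t|\le1$. Applying the supermartingale property to the law in (T1) gives
$$b_t^x\le(e^{C_t}-1)\,a_t.\tag{12}$$

Extend each $a_t$ to infinite sequences by appending zeros. Add these measures, and add any missing mass to obtain a probability law $r$. Then $a_t\le r_{t-1}$.

The measure $b_t^x$ is absolutely continuous with respect to $\nu_{x,t-1}$. Taking densities in (12) therefore gives
$$\mathbb E[M_t-M_{t-1}\mid X=x,M^{t-1}]\le e^{C_t}\Lambda_{t-1}.$$
Sum over times $s+1,\ldots,t$. Since $C$ is nondecreasing and $\Lambda$ is a supermartingale, (7) follows. ∎

**Remark A.1.** If $M$ is not randomized, every $a_t$ is supported on the single nonincreasing trajectory produced by $x^\circ$. By (12), $M$ cannot increase after the step at which it leaves that trajectory. It is thus bounded on each data sequence.

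### A.4. Proof of (4) (Outer Bound)

Assume that $\bar\Delta<\infty$. Expectations are under $Q$, and $r$ is the law from Lemma 3.4. Put
$$m=\lceil n^{3/8}\rceil,\qquad B_t=\min\{\lfloor\sqrt{\imath_t^*}\rfloor,m\},\qquad h=(c+11)\log n,$$
with $B_t=0$ for $t\le0$.

*Step 1: a pathwise inequality.* Let $\mathcal G$ be the event on which the bounds in (T2) hold and, for all $s<t\le n$,
$$M_t\le n^4(M_s+ne^{C_t}\Lambda_s),\qquad\Lambda_t\le n^4\Lambda_s.$$
By (7), Markov's inequality and a union bound, $\Pr(\mathcal G^c)\le3n^{-2}$.

On $\mathcal G$, comparison with time zero gives $M_s\le n^6e^{C_s}$. Also $\Lambda_s\le n^4e^{-\imath_s^*}$. Hence
$$M_t\le n^{10}e^{C_s}+n^9e^{C_t-\imath_s^*}.$$
For $s=t-g\ge0$ and large $n$, (T2) gives $C_s\le L_t-g/c+2c\log n\le L_t-m^2$. It follows that
$$V_t:=L_t-\log M_t-B_{t-g}^2+h\ge0\qquad\text{on }\mathcal G.\tag{13}$$
For $t<g$, the same conclusion follows from $M_t\le n^6e^{C_t}$.

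*Step 2: expectations.* By (7), $\mathbb E[M_te^{-C_t}]\le t+1$. Together with $((\log z)^+)^2\le z$ and (T2), this shows that $V_t^-$ has $L^2$ norm $O(n)$. It vanishes on $\mathcal G$, so Cauchy–Schwarz gives $\mathbb EV_t^-=O(1)$. Therefore
$$\mathbb EV_t^++\mathbb EB_{t-g}^2\le\Delta_t+O(\log n).\tag{14}$$
Put $\Delta'=\bar\Delta+\log n$. For $t\le n-g$, applying (14) at time $t+g$ gives
$$\mathbb EB_t^2=O(\Delta'),\qquad\Pr(B_t=m)=O(\Delta'n^{-3/4}).\tag{15}$$

*Step 3: the reconstruction.* We follow $M$ until it has disclosed too much, and then switch to a coarse quantizer. Let $F_t=\lfloor\min(C_t,cn)/\sqrt n\rfloor$. For $t\le n$, define
$$(Z_t,\hat L_t)=\begin{cases}\big((B_t,M_t),\ \log M_t+B_{t-g}^2-h\big),&B_t<m,\\[2pt] \big((m,F_t),\ \sqrt n\,F_t-c\log n\big),&B_t=m.\end{cases}$$
Values after time $n$, and estimates on the $Q$-null event $\{M_t=0\}$, can be chosen arbitrarily.

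On $\mathcal G$ there is no overshoot, by (13) and (T2). On that event the error is $V_t$ in the first case. It is at most $2\sqrt n$ in the second case, because $L_t\le C_t\le cn$. Outside $\mathcal G$, we have $d_t\le V_t^++L_t^++c\log n$. Consequently,
$$D_t\le\mathbb EV_t^++2\sqrt n\,\Pr(B_t=m)+O(1).\tag{16}$$

*Step 4: the rate.* Fix a value $\beta^t$ of $B^t$, and let $\tau\in\{0,\ldots,t\}$ be the last index with $\beta_\tau<m$. On $\{B^t=\beta^t\}$ we have $\imath_\tau\le(\beta_t+1)^2$. Thus (9) gives
$$\Pr(B^t=\beta^t,\ M^\tau\in A\mid X=x)\le e^{(\beta_t+1)^2}r_\tau(A).$$
There are at most $(n+1)^{c\sqrt n}$ possible paths of $F$, since a path is determined by the times at which it reaches each level.

Form a reference law for $Z^t$ by drawing $B^t$ from $\pi_t$, then $M^\tau$ from $r_\tau$, and then, if $B_t=m$, a uniform path of $F$. Mutual information is at most the expected divergence from any fixed reference law. By (10) and (15),
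$$\begin{aligned}R_t&\le\mathbb E(B_t+1)^2+\log2+\big(2\,\mathbb EB_t+c\sqrt n\,\Pr(B_t=m)\big)\log(n+1)\\&\le\mathbb EB_t^2+O\big(\sqrt{\Delta'}\log n+\Delta'n^{-1/4}\log n\big).\end{aligned}$$
Apply this at time $t-g$, and combine it with (14)–(16). Since $\sqrt{\Delta'}\log n\le\Delta'/\log n+\log^3n$, we obtain (4). ∎

## Appendix B. Random-Walk Evidence Model

All expectations are under $Q$, and $\bar\xi=\xi-\mu$. We use the standard facts that $\mathrm{Ai}''(y)=y\,\mathrm{Ai}(y)$, that $\mathrm{Ai}>0$ on $(-\omega,\infty)$, and that $\mathrm{Ai}'(y)/\mathrm{Ai}(y)\sim-\sqrt y$ as $y\to\infty$.

### B.1. Achievability

Let $\psi(y)$ be a positive multiple of $\mathrm{Ai}(y-\omega)\mathbf 1\{y>0\}$, normalized so that $\int\psi^2=1$. Then $\psi(0)=0$ and $-\psi''+y\psi=\omega\psi$ on $(0,\infty)$. Integration by parts gives
$$\int(\psi'^2+y\psi^2)\,dy=\omega.\tag{17}$$
Let $N$ have density $\psi^2$ and be independent of $\xi$.

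**Lemma B.1.** $\displaystyle\limsup_{\ell\to\infty}\ \ell^2I(\xi;\xi+\ell N)\le2\sigma^2\int\psi'^2.$

*Proof.* Put $f=\psi(y-\bar\xi/\ell)$. For any positive function $q(y)$,
$$\begin{aligned}I(\xi;\xi+\ell N)&=\int\mathbb E\Big[f^2\log\frac{f^2}{\mathbb Ef^2}\Big]dy\\&\le\int\mathbb E\Big[f^2\log\frac{f^2}{q^2}-f^2+q^2\Big]dy\\&\le\int\mathbb E\Big[2(f-q)^2+\frac{2|f-q|^3}{3q}\Big]dy.\end{aligned}\tag{18}$$

- The first inequality holds because $z\log(z/w)\ge z-w$, applied with $z=\mathbb Ef^2$ and $w=q^2$.
- For the second, write $f=q(1+s)$. The function $2(1+s)^2\log(1+s)-(1+s)^2+1$ and its derivative vanish at zero. Its second derivative is $4+4\log(1+s)\le4+4s$, so the function is at most $2s^2+2s^3/3$.

Fix $\delta\in(0,1)$, and take $q=\psi+\delta\gamma/\ell$ with $\gamma(y)=1/(1+y^2)$. We have $|\psi'|=O(\gamma)$ and $\gamma(y-z)\le2(1+z^2)\gamma(y)$. Hence, for $\ell\ge1$,
$$\ell|f-q|=O\big((1+|\bar\xi|^3)\gamma(y)\big).$$
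After multiplication by $\ell^2$, the last integrand in (18) is therefore dominated by a multiple of $\delta^{-1}(1+|\bar\xi|^9)\gamma^2$, which is integrable.

This integrand converges to $2(\bar\xi\psi'+\delta\gamma)^2$ for $y>0$, and to $\frac83\delta^2\gamma^2$ for $y<0$. Apply dominated convergence, and then let $\delta\downarrow0$. ∎

*The reconstruction.* Divide time into blocks $[k^4,(k+1)^4)$, and put $\ell_k=\kappa k^{4/3}$. We take $\hat L_t=Z_t$, defined as follows.

- At the first time of block $k$, draw a fresh $N_t$ with the law of $\ell_kN$, and set $Z_t=L_t-N_t$.
- At any other time in the block, draw $(\hat\xi_t,N_t)$ from the conditional law of $(\xi,\ell_kN)$ given that their sum equals $L_t-Z_{t-1}$. Set $Z_t=Z_{t-1}+\hat\xi_t$.

By induction, $L_t-Z_{t-1}=\xi_t+N_{t-1}$ has the law of $\xi+\ell_kN$. Thus $(\hat\xi_t,N_t)$ has the law of $(\xi,\ell_kN)$, and $L_t-Z_t=N_t>0$ almost surely.

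*Distortion.* There is no overshoot, so $D_t\le\kappa t^{1/3}\int y\psi^2$.

*Rate.* Since $X_t$ is independent of $(X^{t-1},Z^{t-1})$, we have $R_t-R_{t-1}=I(X^t;Z_t\mid Z^{t-1})$. Within a block, this is at most
$$I(X^t,Z^{t-1};\hat\xi_t)=I(\xi+\ell_kN;\xi).$$
At the start of a block it is at most $I(L_t;L_t-N_t)=O(\log(t+1))$, by the Gaussian maximum-entropy bound. At most $t^{1/4}$ blocks have started by time $t$. Lemma B.1 now gives
$$R_t\le(1+o(1))\frac{2\sigma^2}{\kappa^2}\Big(\int\psi'^2\Big)\sum_{s\le t}s^{-2/3}=(1+o(1))\,\kappa t^{1/3}\int\psi'^2.$$
By (17), $D_t+R_t\le(\omega+o(1))\kappa t^{1/3}$. The remaining terms in (3) are $O(t^{1/6}\log t)$. This proves the first part of Theorem 4.1. ∎

### B.2. Converse

**Lemma B.2.** For every $\epsilon>0$, there is a smooth, compactly supported function $u$ on $\mathbb R$ such that
$$u'(y)+u(y)^2\le y-\omega+\epsilon\qquad\text{for all }y\ge0.$$

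*Proof.* Let $u_0(y)=(\mathrm{Ai}'/\mathrm{Ai})(y-\omega+\epsilon/2)$ for $y>-\epsilon/2$. Then $u_0'+u_0^2=y-\omega+\epsilon/2$.

For $y_0>\omega$, choose a smooth cutoff $\chi$ with values in $[0,1]$ and support in $[-\epsilon/4,2y_0]$. Require $\chi=1$ on $[0,y_0]$ and $|\chi'|\le2/y_0$ on $[y_0,2y_0]$. Put $u=\chi u_0$.

The claim holds on $[0,y_0]$. For $y\ge y_0$,
$$u'+u^2\le|\chi'u_0|+\chi(u_0'+u_0^2)\le O(y_0^{-1/2})+y-\omega+\epsilon/2.$$
It remains to take $y_0$ large. ∎

**Lemma B.3.** Fix $H>1$ and $\epsilon>0$. Consider reconstructions, indexed by $n$, with $R_{\lfloor Hn\rfloor}<\infty$ and $\max_{n\le i\le Hn}D_i=O(n^{1/3})$. Uniformly over $n\le s<t\le Hn$,
$$R_t-R_s\ge\frac1{3s}\sum_{i=s}^{t-1}\big((\omega-\epsilon)\kappa s^{1/3}-D_i\big)-o(n^{1/3}).\tag{19}$$

*Proof.* Let $\tilde L=\lfloor nL_t\rfloor/n$ and $O_i=(Z^t,\tilde L,\xi_{i+1},\ldots,\xi_t)$. Then
$$\begin{aligned}R_t-R_s&\ge I(X_{s+1},\ldots,X_t;Z^t\mid X^s)\\&\ge I(\xi_{s+1},\ldots,\xi_t;Z^t)\\&\ge\sum_{i=s+1}^tI(\xi_i;O_i)-O(\log n).\end{aligned}\tag{20}$$

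- The first inequality uses $R_s\le I(X^s;Z^t)$.
- The second uses independence of the observations and data processing.
- The third uses the chain rule in reverse time order, after adjoining $\tilde L$. Its entropy is $O(\log n)$, because $n\tilde L$ is an integer with mean absolute value $O(n^2)$.

Put $\ell=\kappa s^{1/3}$ and $e_i=L_i-\hat L_i$. From $O_i$ we can compute
$$\zeta_i=\tilde L-\sum_{j=i+1}^t\xi_j-\mu-\hat L_{i-1},$$
which differs from $e_{i-1}+\bar\xi_i$ by at most $1/n$. Set $\vartheta_i=-(2/\ell)\,u(\zeta_i/\ell)$, with $u$ from Lemma B.2.

Let $\Psi(v)=\log\mathbb Ee^{v\bar\xi}$, so that $\Psi(v)=\sigma^2v^2/2+O(|v|^3)$ near zero. The Donsker–Varadhan inequality states that $\mathrm{KL}(\nu\|\nu')\ge\mathbb E_\nu f-\log\mathbb E_{\nu'}e^f$. Applying it conditionally on $O_i$ gives
$$I(\xi_i;O_i)\ge\mathbb E[\vartheta_i\bar\xi_i-\Psi(\vartheta_i)].$$

By causality, $\bar\xi_i$ is independent of $e_{i-1}$. The functions $u,u',u''$ are bounded, so Taylor expansion yields
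$$\mathbb E[\vartheta_i\bar\xi_i]=-\frac{2\sigma^2}{\ell^2}\,\mathbb E\,u'(e_{i-1}/\ell)+O(\ell^{-3}),$$
$$\mathbb E\,\Psi(\vartheta_i)=\frac{2\sigma^2}{\ell^2}\,\mathbb E\,u(e_{i-1}/\ell)^2+O(\ell^{-3}).$$

Overshoots are rare. Uniformly over $n\le j\le Hn$,
$$\Pr(\mathcal O_j)\le\Pr(L_j<\mu j/2)+\frac{2D_j}{\mu j}=o(1).$$
Outside $\mathcal O_{i-1}$ we have $e_{i-1}=d_{i-1}\ge0$, so Lemma B.2 applies. On $\mathcal O_{i-1}$ we use the boundedness of $u'+u^2$. Thus
$$I(\xi_i;O_i)\ge\frac{2\sigma^2}{\ell^2}\Big(\omega-\epsilon-\frac{D_{i-1}}{\ell}-o(1)\Big).$$
Substituting this into (20), and using $2\sigma^2/\ell^3=1/(3s)$, proves (19). ∎

*Completion of the converse.* Suppose that $\limsup_t\Delta_t/t^{1/3}<c_0$ for some $0<c_0<\omega\kappa$. Replacing $M$ by $(1+M)/2$ adds at most $\log2$ to the regret and makes every $\Delta_t$ finite. Choose $\epsilon,\delta>0$ so that
$$\eta:=(\omega-\epsilon)\kappa-c_0(1+\delta)^{1/3}>0.$$
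Choose an integer $k_0$ with $k_0\delta\eta/(3+\delta)>c_0$, and put $H=(1+\delta)^{k_0}$.

Apply (4) with horizon $\lceil2Hn\rceil$. It gives a reconstruction and a shift $g=O(n^{4/5})$ such that
$$D_t+R_{t-g}\le c_0t^{1/3}+o(n^{1/3}),\qquad n\le t\le Hn+g.\tag{21}$$
Let $t_k=\lfloor n(1+\delta)^k\rfloor$ for $0\le k\le k_0$. By (21), we may pass to a subsequence along which each $R_{t_k}/t_k^{1/3}$ converges to some $\rho_k\in[0,c_0]$.

Since $R$ is nondecreasing, (21) also gives
$$D_i\le c_0t_{k+1}^{1/3}-R_{t_k}+o(n^{1/3})\qquad\text{for }t_k+g\le i<t_{k+1}.$$
Use this in (19) with $(s,t)=(t_k,t_{k+1})$. The first $g$ summands contribute only $O(gn^{-2/3})=o(n^{1/3})$. Dividing by $t_k^{1/3}$ and passing to the limit, we obtain
$$(1+\delta)^{1/3}\rho_{k+1}\ge\Big(1+\frac\delta3\Big)\rho_k+\frac{\delta\eta}3.$$
Because $(1+\delta)^{1/3}\le1+\delta/3$, it follows that $\rho_{k+1}\ge\rho_k+\delta\eta/(3+\delta)$. Hence $\rho_{k_0}>c_0$, a contradiction. This proves the second part of Theorem 4.1. ∎

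## Appendix C. Details for the Examples

### C.1. Tightness of $\mathcal P_{\max}$

Take $x^\circ=(-1,-1,\ldots)$ and $C_t=\log2+\max_{0\le s\le t}L_s$ for $t\ge1$. Extend the prefix $x^t$ by entries equal to $-1$. Under the resulting two-point law,
$$\mathbb E\sup_{s\ge1}e^{L_s}\le\tfrac12+e^{-1}<1.$$
This proves (T1).

For small $v>0$ we have $\mathbb Ee^{-v(\xi-\mu/2)}\le1$. Therefore
$$Q\big(L_t-L_s<\mu(t-s)/2-z\big)\le e^{-vz}.$$
A union bound with $z=5v^{-1}\log n$ gives the growth condition in (T2). It also gives $\max_{s\le t}L_s\le L_t+O(\log n)$. The bound $C_n\le cn$ follows from an upper-tail Chernoff bound. The moment condition follows from $\max_{s\le t}|L_s|\le\sum_{i\le t}|\xi_i|$. ∎

### C.2. Tightness of (8)

Use the same $x^\circ$ and the same extension of prefixes, and put
$$C_t=\log4+\max_{1\le s\le t}\frac{(\Sigma_s^+)^2}{2s},\qquad p=e^{-C_t}.$$
For any $s\ge1$, write $v=\lambda\sqrt s$ and $y=\Sigma_s^+/\sqrt s$. Along the extended sequence, $p\le\frac14e^{-y^2/2}$, so $pe^{vy}\le\frac14e^{v^2/2}$.

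Under the two-point law, the left side of (8) at time $s$ is at most
$$\varphi(v)=pe^{vy}+(1-p)e^{-v}.$$
For $v\ge1$, we have $\varphi(v)\le\frac14e^{v^2/2}+e^{-1}\le e^{v^2/2}$. For $0\le v\le1$, convexity gives $\varphi(v)\le1$, since $\varphi(0)=1$ and $\varphi(1)<1$. This proves (T1).

For (T2), note that
$$\frac{\Sigma_s^2}{2s}=L_s+\frac{(\Sigma_s-\theta s)^2}{2s}.$$
Under $Q$, the last term is half a $\chi_1^2$ variable. Its maximum over $s\le n$ is $O(\log n)$ with probability at least $1-n^{-3}$, and that maximum has second moment $O(n)$. The bounds on $L$ from Appendix C.1 complete the proof. ∎

### C.3. Proof of Theorem 5.3

Condition (T1) holds with $x^\circ=(0,0,\ldots)$ and $e^{C_t}=\max(1,\Sigma_t)$, by extending prefixes with zeros. Hence (12) applies.

Since $\sum_t|a_t|\le1$, we can choose times $t_1<t_2<\cdots$ such that $\sum_{t\ge t_k}|a_t|\le\epsilon2^{-k}$. Let $x$ have ones exactly at these times. For every bounded stopping time $\tau$ of $M$, the event $\{\tau\ge t\}$ is determined by $M^{t-1}$. Therefore
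$$\mathbb E[M_\tau\mid X=x]=1+\sum_tb_t^x(\tau\ge t)\le1+\sum_t\Sigma_t|a_t|=1+\sum_k\sum_{t\ge t_k}|a_t|\le1+\epsilon.$$
Apply this to the first time that $M_t\ge1/\alpha$, truncated at $n$, and let $n\to\infty$. ∎
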